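# The limits of quantum algorithms beyond the matrix Riccati equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Krovi gave a quantum algorithm that block-encodes the solution of the matrix Riccati differential equation, including some strongly nonlinear cases. We determine how far this can be extended by adding other terms to the equation. The added term is $\eta p$, where $p$ is any fixed nonzero noncommutative polynomial, in the unknown and in further coefficient matrices, with no monomial of Riccati form. We assume sparse, time-independent coefficients and a solution of norm at most one, with closed-loop propagators bounded by a sufficiently large constant. In high dimension, the worst-case quantum query complexity of evolving to time $T$ is then $\exp(\Theta(\eta T))$, up to factors polynomial in $T$, the sparsity and the inverse error.

The lower bound holds at a small constant error, and it does not come from instability: the hard trajectories amplify infinitesimal perturbations by only $\mathrm{poly}(\eta T)$. Even when the time, sparsity and amplification are all polylogarithmic in the dimension $N$, estimating one entry of the solution can require $N/\mathrm{polylog}\,N$ queries. For rational $p$, the corresponding problem with explicit circuits is $\mathsf{PSPACE}$-hard. Without the added term it is in $\mathsf{BQP}$. The hard instances have complex coefficients and no Hermitian symmetry.

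## 1 Introduction

Quantum algorithms solve sparse, well-conditioned linear differential equations in time polylogarithmic in the dimension [2, 3]. Nonlinear equations are harder. Direct time stepping uses the previous iterate several times in each step, so its cost is exponential in the number of steps [4]. Carleman linearization avoids this when the nonlinearity is weak [5, 6].

Krovi [1] observed that the Riccati equation

$$\dot Y=F_0+F_1Y+YF_2Y+YF_3$$

can be treated beyond the weak regime, because a Möbius transformation linearizes it exactly. For an $N\times N$ unknown, his algorithm produces a block encoding of $Y(T)$. Its cost depends on the growth of the linearized flow and on the conditioning of a final inversion. When $F_0$ and $F_2$ are both nonzero, his sufficient condition for polynomial growth is $(\mu+\|F_0\|+\|F_2\|)T=O(\log n)$, where $n=\log N$ and $\mu$ is a logarithmic norm.

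Later work treats linear matrix differential equations [7], algebraic Riccati equations [8] and linear quadratic regulation [9, 10]. The closest is that of Wang, Wang, Li, Liu and Ji [11]. They give algorithms for Riccati problems under spectral separation assumptions, query lower bounds that are products of conditioning parameters, and $\mathsf{BQP}$-hardness results.

It is natural to ask whether the Riccati form is essential, or whether any well-conditioned polynomial matrix equation can be solved as efficiently. The known lower bounds for nonlinear equations [5, 12, 13, 14] do not answer this. They concern amplitude-encoded vectors, and they rely on nearby inputs whose solutions separate. An unstable matrix equation is also easy to write down, for example $\dot Y=\eta Y$. Such examples leave open an algorithm whose cost is polynomial in the sensitivity of the trajectory, as it is for linear vector equations [3].

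We show that no such algorithm exists once any non-Riccati term is allowed. The term may be cubic like $Y^3$, quadratic like $GY^2$, or even linear like $G_1YG_2$. If its strength is $\eta$, then $\exp(\Omega(\eta T))$ queries are needed on a family of bounded trajectories with sensitivity $\mathrm{poly}(\eta T)$ (Theorem 2). With all parameters polylogarithmic in $N$, the problem can require $N/\mathrm{polylog}\,N$ queries, and it is $\mathsf{PSPACE}$-hard for rational terms (Theorem 3). The instances have constant complex coefficients, which we choose freely and without symmetry constraints.

We also give an algorithm with a matching exponent, for bounded solutions with bounded closed-loop propagators (Theorem 1). Under these promises, a non-Riccati term can be added at polynomial query cost exactly when $\eta T=O(\log n)$ (Corollary 1). A logarithmic restriction like the one in [1] is therefore unnecessary for the four Riccati terms and necessary for every other monomial. To our knowledge, neither this classification nor an exponential lower bound at polynomial sensitivity has appeared before for these equations.

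Several ingredients are borrowed. The algorithm uses the Riccati decoupling of boundary value problems [15], together with the principle that a subroutine called with small amplitude should cost little [16]. The lower bound uses McWeeny's purification polynomial [17], clocked simulation of discrete computation by differential equations [18], evaluation of noncommutative polynomials on block triangular matrices [19], and averaging [20].

Sections 2 and 3 set up the equation and the computational problem. Section 4 gives the algorithm and Section 5 the lower bounds. Section 6 lists some questions, and the appendix proves a dimension-free averaging lemma.

## 2 Preliminaries

### 2.1 Riccati and non-Riccati terms

A monomial is a word in the noncommuting letters $Y,G_1,G_2,\dots$. An occurrence of $Y$ is *interior* if it is neither the first nor the last letter. The monomials with no interior $Y$ are $g$, $gY$, $Yg$ and $YgY$, where $g$ is a possibly empty word in the $G_j$. These are exactly the terms of a Riccati equation.

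We call a polynomial $p$ *non-Riccati* if $p\ne0$ and each of its monomials has an interior $Y$. Every polynomial is a sum of Riccati terms and a remainder that is zero or non-Riccati. We therefore study

$$\dot Y=F_0+F_1Y+YF_2Y+YF_3+\eta\,p(Y,G),\qquad Y(0)=Y_0. \tag{1}$$

Throughout, $p$ is a fixed non-Riccati polynomial and $\|\cdot\|$ is the operator norm. Implied constants and polynomials may depend on $p$, but never on the dimension.

### 2.2 Closed-loop propagators and sensitivity

Along a solution of (1), the *closed-loop propagators* $U(t,t_0)$ and $V(t,t_0)$ are defined by

$$\partial_tU=(F_1+YF_2)U,\qquad \partial_tV=V(F_3+F_2Y),\qquad U(t_0,t_0)=V(t_0,t_0)=I.$$

We write $\kappa$ for a bound on their norms over $0\le t_0\le t\le T$. Let $\Phi(t,t_0)$ be the propagator of the linearized equation

$$\dot\delta=(F_1+YF_2)\delta+\delta(F_3+F_2Y)+\eta\,Dp(Y)[\delta].$$

The *sensitivity* is

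$$\Gamma=\sup_{0\le t_0\le t\le T}\ \sup_{\|\delta\|\le1}\|\Phi(t,t_0)\delta\|.$$

It accounts for arbitrary matrix perturbations at arbitrary times, and is the analogue of the quantity $C(A)$ in [1, 3]. When $\eta=0$ we have $\Phi\delta=U\delta V$. For the Hermitian Riccati equations of control theory, $V=U^\dagger$, so one can take $\kappa=\sqrt\Gamma$.

We use two standard forms of Grönwall's inequality. If a propagator is bounded by $M$ on $[0,T]$ and its generator changes by at most $\vartheta$, the new propagator is bounded by $Me^{M\vartheta T}$. If all consecutive products of $J$ matrices are bounded by $M\ge1$ and each factor changes by at most $\vartheta$, the new products are bounded by $M(1+M\vartheta)^J$. In particular, $\|Y(t)\|\le1$ and $\|G_j\|\le1$ imply

$$\Gamma\le\kappa^2\exp(O(\kappa^2\eta T)). \tag{2}$$

## 3 Computational preliminaries and problem statement

### 3.1 Block encoding and query lower bounds

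A matrix is $s$-sparse if each row and column has at most $s$ nonzero entries. As in [1], we access it through oracles for the positions and values of these entries. A unitary block-encodes $X$ with normalization $a$ and error $\epsilon$ if $a$ times its top left block is within $\epsilon$ of $X$.

The following lemma combines sparse block encoding, matrix inversion and singular value amplification.

**Lemma 1** ([21], Lemma 48 and Theorems 41 and 30). *Let $\mathcal L$ be an $s$-sparse matrix on $\nu$ qubits with $\|\mathcal L\|=O(1)$ and $\|\mathcal L^{-1}\|\le M$. Let $X$ be a block of $\mathcal L^{-1}$, selected by fixing some row and column qubits, with $\|X\|\le2$. Then $X$ can be block-encoded with normalization $4$ and error $\epsilon$ using $\mathrm{poly}(s,M,\nu,\log(1/\epsilon))$ queries and gates.*

We need three hardness results. Deciding whether a $d$-bit string has weight zero or one takes $\Omega(\sqrt d)$ quantum queries [22]. Computing its parity takes $\Omega(d)$ quantum queries [23]. Evaluating a quantified Boolean formula is $\mathsf{PSPACE}$-complete [24].

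### 3.2 Problem statement

**Problem 1.** *We are given oracles for $s$-sparse complex $N\times N$ matrices $F_i,G_j,Y_0$ of norm at most one, and numbers $T\ge1$, $\kappa\ge1$, $0\le\eta\le1$ and $0<\epsilon<1$. It is promised that the solution of (1) exists on $[0,T]$, has norm at most one, and has closed-loop propagators bounded by $\kappa$. The tasks are:*

*(a) block-encode $Y(T)$ with normalization $4$ and error $\epsilon$;*

*(b) estimate a specified entry of $Y(T)$ to within $\epsilon$, with probability at least $2/3$.*

Task (b) reduces to $O(\epsilon^{-2})$ Hadamard tests on a solution of (a) with error $\epsilon/2$. We prove the upper bound for (a) and the lower bounds for (b).

## 4 Quantum algorithm for the perturbed Riccati equation

One time step of the Riccati terms uses the previous iterate once, inside a feedback loop. The term $\eta p$ uses it several more times, but with small amplitude. We write the resulting tree of uses as one linear system.

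### 4.1 The linear system

Write a term of $p$ as $g_0Yg_1Y\cdots Yg_k$, where the $g_i$ are words in the $G_j$ and $g_0$ includes the scalar coefficient. This term equals $C\hat Y(I-D\hat Y)^{-1}B$, where

$$\hat Y=I_k\otimes Y,\qquad C=(g_0,0,\dots,0),\qquad B=(0,\dots,0,g_k)^{\mathsf T},$$

and $D$ has the blocks $g_1,\dots,g_{k-1}$ on its superdiagonal. Here $\mathsf T$ only arranges the blocks in a column. Taking direct sums gives the same representation of $p$, with matrices $B_p,C_p,D_p$ and $r=O(1)$ copies of $Y$. The matrix $D_p$ is strictly block upper triangular.

Choose a large constant $c$, then a large constant $c'$, and put

$$\chi=\kappa^2e^{c\kappa^2\eta T},\qquad J=\lceil c'\chi^2T^3/\epsilon\rceil,\qquad h=T/J.$$

By (2), $\Gamma\le\chi$. Define

$$\mathcal B=\begin{pmatrix}I+hF_3\\ \sqrt{h\eta}\,B_p\end{pmatrix},\qquad \mathcal C=\begin{pmatrix}I+hF_1&\sqrt{h\eta}\,C_p\end{pmatrix},\qquad \mathcal D=hF_2\oplus D_p.$$

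With $\hat Y_j=I_{r+1}\otimes Y_j$, we discretize (1) as

$$Y_{j+1}=hF_0+\mathcal C\hat Y_j(I-\mathcal D\hat Y_j)^{-1}\mathcal B. \tag{3}$$

The linear system has unknowns $u_j,v_j\in(\mathbb C^{r+1})^{\otimes(J-j)}\otimes\mathbb C^N$ for $0\le j\le J$. Its equations are

$$\begin{aligned}
v_J&=f_J,& v_j-\mathcal Bv_{j+1}-\mathcal Du_j&=f_j,\\
u_0-Y_0v_0&=f'_0,& u_{j+1}-hF_0v_{j+1}-\mathcal Cu_j&=f'_{j+1},
\end{aligned}\qquad(0\le j<J). \tag{4}$$

Each operator acts on the last tensor factors and as the identity on the others. Thus $\mathcal B$ adds a factor $\mathbb C^{r+1}$ and $\mathcal C$ removes one. Let $\mathcal L$ be the matrix of (4).

### 4.2 Solution error

**Lemma 2.** *For all $j\le J$, we have $\|Y_j-Y(jh)\|=O(\chi Th)\le\epsilon/2$.*

*Proof.* The right side of (3) is

$$hF_0+(I+hF_1)Y_j(I-hF_2Y_j)^{-1}(I+hF_3)+h\eta\,p(Y_j,G).$$

For $\|Y_j\|\le2$, this differs from an Euler step by $O(h^2)$. Hence, while it has norm at most one, $E_j=Y_j-Y(jh)$ satisfies

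$$E_{j+1}=\Phi((j+1)h,jh)E_j+O(h\|E_j\|^2+h^2),\qquad E_0=0.$$

If $\|E_i\|\le\sqrt h$ for all $i<j$, summing gives $\|E_j\|=O(\chi Th)$. For large $c'$ this is at most $\min(\sqrt h,\epsilon/2)$, which closes the induction. ∎

### 4.3 Condition number

**Lemma 3.** *The matrix $\mathcal L$ is invertible, $\|\mathcal L^{-1}\|=O(J^2\chi)$, and the block of $\mathcal L^{-1}$ taking $f_J$ to $u_J$ is $Y_J$.*

*Proof.* Put

$$w_j=u_j-Y_jv_j,\qquad R_j=(I-\mathcal D\hat Y_j)^{-1},\qquad \mathcal B_j=R_j\mathcal B,\qquad \mathcal C_j=\mathcal C(I-\hat Y_j\mathcal D)^{-1}.$$

The last three matrices have norm $O(1)$. By (3), the system (4) is equivalent to $w_0=f'_0$, $v_J=f_J$ and

$$w_{j+1}=\mathcal C_jw_j+\mathcal C\hat Y_jR_jf_j+f'_{j+1},\qquad v_j=\mathcal B_jv_{j+1}+R_j(\mathcal Dw_j+f_j). \tag{5}$$

We can solve forwards for $w$ and then backwards for $v$, so $\mathcal L$ is invertible. If only $f_J$ is nonzero, then $w=0$ and $u_J=Y_Jf_J$.

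By Lemma 2, the first block of $\mathcal B_j$ is

$$(I-hF_2Y_j)^{-1}(I+hF_3)=V((j+1)h,jh)+O(\chi Th^2).$$

Consecutive products of these blocks therefore have norm at most $\kappa\exp(O(\kappa\chi T^2h))\le2\kappa$. The remaining blocks of $\mathcal B_j$ have joint norm $O(\sqrt{h\eta})$.

Fix $j$ and let $n_i=\|\mathcal B_i\cdots\mathcal B_{j-1}\|^2$, with $n_j=1$. Split this product according to the smallest index $k\ge i$, if any, at which a block other than the first is used. The pieces have orthogonal ranges, so

$$n_i\le4\kappa^2+O(\kappa^2h\eta)\sum_{k=i}^{j-1}n_{k+1}.$$

It follows that $n_i\le4\kappa^2(1+O(\kappa^2h\eta))^J\le4\chi$. The same argument for adjoints, with $U$ in place of $V$, gives $\|\mathcal C_{j-1}\cdots\mathcal C_i\|^2\le4\chi$.

Each recursion in (5) thus amplifies its source terms by at most $O(J\sqrt\chi)$. Composing the two proves the bound. ∎

### 4.4 Main result

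**Theorem 1.** *Problem 1 can be solved with*

$$\mathrm{poly}(s,T,\kappa,1/\epsilon,\log N)\cdot\exp(O(\kappa^2\eta T))$$

*queries and gates. The number of queries does not depend on $N$.*

*Proof.* After padding with an identity block, $\mathcal L$ acts on $O(J+\log N)$ qubits. It has norm $O(1)$ and is $\mathrm{poly}(s)$-sparse. Its oracles can be implemented with $\mathrm{poly}(s)$ input queries, since its blocks are built from products of a bounded number of input matrices.

Apply Lemma 1 with error $\epsilon/2$ to the block identified in Lemma 3, and use Lemma 2. In Lemma 1, the number of qubits affects only the gate count. ∎

For $\eta=0$, the dependence on $\epsilon$ is worse than in [1, 11]. The theorem does, however, cover equations whose Möbius linearization grows exponentially. For example, $\dot y=1-y^2$ with $y(0)=0$ has $C(A)=e^T$ and $\kappa=1$.

## 5 Hardness of non-Riccati terms

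We first express hard Boolean functions as well-conditioned matrix programs. We then run these programs on a network of coupled Riccati equations. Finally, we produce all the couplings from the single term $p$.

### 5.1 Well-conditioned matrix programs

A *program* of length $m$ takes a $d\times d$ matrix $X_0$ and computes $X_k=g_k(X_0,\dots,X_{k-1})$ for $1\le k\le m$. Each step has one of the forms

$$X_k=X_iX_j\qquad\text{or}\qquad X_k=AX_iB+A'X_jB',$$

where $i\ne j$ and the second summand may be omitted. The coefficient matrices are $1$-sparse and have norm at most $3$. Each $X_i$ is used at most three times.

An input is *$\gamma$-admissible* if $\|X_k\|\le3$ for all $k$ and the recursion

$$\xi_0=\zeta_0,\qquad \xi_k=Dg_k[\xi_0,\dots,\xi_{k-1}]+\zeta_k \tag{6}$$

satisfies $\max_k\|\xi_k\|\le\gamma\max_k\|\zeta_k\|$ for all matrices $\zeta_k$. The derivatives are evaluated at the values computed from $X_0$.

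**Lemma 4.** *Let $d=2^\ell$ and $X_0=\mathrm{diag}(z)$, where $z\in\{0,1\}^d$.*

*(a) There is a program of length $O(\ell)$ for which every $z$ of weight at most one is $O(\ell)$-admissible and gives $(X_m)_{00}=\mathrm{OR}(z)$.*

*(b) Fix a complete binary formula of depth $\ell$ in which each level uses one of the gates AND, OR and XOR. There is a program of length $O(\ell^2)$ for which every $z$ is $O(\ell)$-admissible and $(X_m)_{00}$ is the value of the formula on $z$.*

*Proof.* For $b\in\{0,1\}$, let $S_b|u\rangle=|2u+b\rangle$ if $u<d/2$, and let $S_b|u\rangle=0$ otherwise. Let $\varphi(X)=3X^2-2X^3$. If $P$ is a projector and $Q=I-P$, then

$$\varphi(P)=P,\qquad D\varphi(P)[\delta]=P\delta Q+Q\delta P. \tag{7}$$

We insert copying steps wherever they are needed to ensure $i\ne j$.

(a) Apply $\ell$ rounds of

$$X\mapsto\varphi(S_0^\dagger XS_0+S_1^\dagger XS_1).$$

Each round takes $O(1)$ steps. It sends $0$ to $0$, and it sends $|w\rangle\langle w|$ to $|w'\rangle\langle w'|$ with $w'=\lfloor w/2\rfloor$. This gives the stated output.

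At $X=0$, the derivative of a round vanishes. At $X=|w\rangle\langle w|$, (7) shows that it sends a perturbation of norm one to a matrix

$$|w'\rangle\langle y|+|y'\rangle\langle w'|,\qquad \|y\|,\|y'\|\le2.$$

Each later round preserves this form. It multiplies $y$ and $y'$ by one $S_b^\dagger$ and then by a projector, so their norms do not grow. The derivative of any sequence of rounds therefore has norm at most $4$. Summing the contributions of the $\ell$ rounds to (6) gives $\gamma=O(\ell)$.

(b) Begin each round by applying $X\mapsto(X+\mathsf Z_iX\mathsf Z_i)/2$ for $i=1,\dots,\ell$, where $\mathsf Z_i$ is the Pauli matrix on bit $i$. These maps are contractions, and together they delete all off-diagonal entries.

Next form $a=S_0^\dagger XS_0$ and $b=S_1^\dagger XS_1$. Compute $ab$, $a+b-ab$ or $a+b-2ab$, according to the gate, and apply $\varphi$. This evaluates one level of the formula on the diagonal.

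A perturbation entering a round is diagonal by the time it reaches $\varphi$, and (7) then annihilates it. So only the errors introduced in the current and preceding rounds contribute to (6). Their total is $O(\ell)\max_k\|\zeta_k\|$. ∎

### 5.2 From programs to coupled Riccati equations

A *cell* is a $2\times2$ block matrix $Z_\nu$ obeying

$$\dot Z_\nu=K_\nu Z_\nu+Z_\nu K'_\nu+Z_\nu E_\nu Z_\nu+(\text{inputs}).$$

Its *output* $x$ is its upper right block. A *wire* with matrices $A,B$ adds $AxB$ to the derivative of one block of another cell. Except in the clock cells below, we take $E_\nu=\begin{pmatrix}0&I\\0&0\end{pmatrix}$, so that

$$Z_\nu=\begin{pmatrix}a&x\\ e&b\end{pmatrix}\quad\Longrightarrow\quad Z_\nu E_\nu Z_\nu=\begin{pmatrix}ae&ab\\ e^2&eb\end{pmatrix}.$$

No wire enters a lower left block, so these blocks remain zero if they start at zero. We use three kinds of cells.

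- A *memory cell* $\begin{pmatrix}u_k&x_k\\0&y_k\end{pmatrix}$ for $0\le k\le m$, with $K_\nu=-\mathrm{diag}(0,I)$ and $K'_\nu=-\mathrm{diag}(I,0)$.
- An *arithmetic cell* $\begin{pmatrix}a_k&c_k\\0&b_k\end{pmatrix}$ for $1\le k\le m$, with $K_\nu=K'_\nu=-I/2$.
- A *clock cell* for $1\le k\le m$, described below.

The first two kinds have $d\times d$ blocks. They start at zero, except that $x_0(0)=X_0$. For $k\ge1$ we wire them as follows:

$$\begin{aligned}
\dot a_k&=-a_k+[x_i],& \dot b_k&=-b_k+[x_j],& \dot c_k&=-c_k+a_kb_k+[Ax_iB+A'x_jB'],\\
\dot u_k&=-u_k+c_k,& \dot y_k&=-y_k+(\text{clock input}),& \dot x_k&=u_ky_k.
\end{aligned} \tag{8}$$

A product step uses the first two bracketed terms, and a linear step uses the third. Memory cell $0$ has no inputs.

**Pulses.** Choose $\theta(t)=t^5(1-t)^5P(t)$ on $[0,1]$, extended by zero, where $P$ is a polynomial such that

$$\int\theta=1,\qquad \int\theta\psi=0\quad\text{for all }\psi\in\mathcal E:=\mathrm{span}\{e^{-t},te^{-t},t^2e^{-t},e^{-2t}\}.$$

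Such a $P$ exists because the five functions involved are linearly independent and polynomials are dense in $C[0,1]$. Its coefficients solve a fixed linear system and can be computed efficiently to any precision. Note that $\mathcal E$ is invariant under translations.

For an integer $\tau$ to be chosen, let $T=m\tau$, $\theta_k(t)=\theta(t-k\tau+1)$ for $k\ge1$, and $\theta_0=0$. We want $y_k=\theta_kI$, which requires the clock input $(\theta_k+\dot\theta_k)I$.

**Clocks.** The function $\theta_k+\dot\theta_k$ is $C^3$ and is supported in a unit interval. Its Fourier series $\sum_j\hat c_je^{ijt/T}$ with period $2\pi T$ therefore satisfies

$$|\hat c_j|=O\big(T^{-1}(1+|j|/T)^{-3}\big).$$

For an integer $L\ge1$, truncating at $|j|\le LT$ causes a uniform error $O(L^{-2})$.

Let $H_c=\mathrm{diag}(j/T)_{|j|\le LT}\otimes I_d$. A clock cell has $K_\nu=iI_2\otimes H_c$ and $K'_\nu=E_\nu=0$. Its output starts at $I$ and its other blocks start at zero, so its output is $e^{iH_ct}$.

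Put $w_j=T^{-1/2}(1+|j|/T)^{-1}$. Wire clock $k$ to $y_k$ using the block row $A=(\hat c_jw_j^{-1}I_d)_j$ and the block column $B=(w_jI_d)_j$. Both have norm $O(1)$, and $Ae^{iH_ct}B$ is the truncated series times $I_d$. We round these weights to Gaussian rationals with $O(\log(LT))$ bits, which preserves the estimates.

The graph of cells and wires is acyclic and has bounded degree. Any two cells are joined by at most one wire.

**Lemma 5.** *There is an absolute constant $\tau$ with the following property. For every $\gamma$-admissible input there is a curve $Z(t)=\bigoplus_\nu Z_\nu(t)$ on $[0,T]$, with the initial values above, such that:*

1. *$Z$ satisfies the network equations up to a residual $O(L^{-2})$;*
2. *$\|Z(t)\|=O(1)$ and $x_m(T)=X_m$;*
3. *the network equations linearized along $Z$ have propagator $O(\gamma m)$;*
4. *the closed-loop propagators of every cell are $O(1)$.*

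*All implied constants are absolute.*

*Proof.* Let the clocks evolve exactly and set $y_k=\theta_kI$. Let $a_k,b_k,c_k,u_k,x_k$ solve their equations in (8), which we call the *core system*. The only residual is the Fourier error in the equations for $y_k$. This proves claim 1.

For $i<k$, the matrix $x_i$ is constant after time $t_k=(k-1)\tau$. Solving (8) from that time gives

$$u_k(t)=g_k(x_0,\dots,x_{k-1})+\sum_\psi M_\psi\,\psi(t-t_k),\qquad t\ge t_k. \tag{9}$$

Here $\psi$ runs over the four functions spanning $\mathcal E$. Each $M_\psi$ is a polynomial of degree at most two, with $O(1)$ terms and bounded coefficients, in the core variables at time $t_k$. Integrating against $\theta_k$ yields

$$x_k(k\tau)=x_k(t_k)+g_k(x_0,\dots,x_{k-1}). \tag{10}$$

Both identities hold for arbitrary values of the core variables at time $t_k$. For our initial values, (10) gives $x_k(k\tau)=X_k$.

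We next show by induction on $k$ that $\|x_k(t)\|\le3\|\theta\|_1+1$. Suppose this holds for smaller indices. Then $a_k,b_k,c_k,u_k$ are bounded independently of $\tau$, since each is damped at unit rate. By (9), $u_k=X_k+O(e^{-\tau/2})$ on the support of $\theta_k$. For large $\tau$ this completes the induction and proves claim 2.

For claim 3, first perturb only the core variables, by at most one each, at a time $k_0\tau$. Let $\xi_k$ be the first-order change in the final value of $x_k$. For $k>k_0$, differentiating (10) gives (6) with $\zeta_k=\delta x_k(k_0\tau)$. For $k\le k_0$ we have $\|\xi_k\|\le1$, so (6) holds with $\|\zeta_k\|=O(1)$. Hence $\max_k\|\xi_k\|=O(\gamma)$.

Let $\mu=\max_k\sup_t\|\delta x_k(t)\|$. The perturbations of $a_k,b_k,c_k,u_k$ are $O(1+\mu)$. Differentiating (9) and integrating over any initial part of the pulse gives

$$\mu\le O(\gamma)+O(e^{-\tau/2})(1+\mu),$$

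with constants independent of $\tau$. For large $\tau$, this implies $\mu=O(\gamma)$. We now fix $\tau$. Starting at an arbitrary time costs only a further factor $e^{O(\tau)}$, so the core propagator is $O(\gamma)$.

The remaining perturbations do not depend on the core perturbations. Those of the clocks evolve unitarily, those of the other lower left blocks decay, and those of the $y_k$ consequently stay $O(1)$. They enter the linearized core system as a forcing term of size $O(1)$. Duhamel's formula gives the bound $O(\gamma T)=O(\gamma m)$.

For claim 4, the closed-loop propagators of a clock are unitary. In any other cell, $Z_\nu E_\nu$ and $E_\nu Z_\nu$ are bounded and strictly upper triangular. The matrix $K_\nu$ damps the second row at rate at least $1/2$, the matrix $K'_\nu$ does the same for the first column, and no row or column is amplified. Integrating these triangular systems gives a constant bound. ∎

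### 5.3 From coupled equations to a single equation

**Proposition 1.** *There are absolute constants $\sigma>0$ and $\kappa_0$ with the following property. Given a program of length $m$ and a number $\gamma\ge1$, there are coefficients for (1) such that every $\gamma$-admissible input $X_0$ gives an instance of Problem 1 with*

$$\kappa=\kappa_0,\qquad \eta T=\Theta(m),\qquad s,T,\Gamma\le\mathrm{poly}(m,\gamma).$$

*The dimension can be any $N\ge d\cdot\mathrm{poly}(m,\gamma)$. The input appears only as a block $\sigma X_0$ of $Y_0$, and a fixed block of $Y(T)$ is within $\sigma/8$ of $\sigma X_m$.*

*Proof.* We work with $T=m\tau$ and normalize the $F_i$ at the end.

**Encoding the wires.** Choose a monomial of maximal length in $p$. Write it as $\alpha Y\beta$, with $\alpha$ and $\beta$ nonempty words, and let $c_p$ be its coefficient. Fix an integer $n_p\ge1/|c_p|$.

We index the blocks of our matrices by a vertex set $\mathsf R\sqcup\mathsf C$. Each cell has two row vertices in $\mathsf R$ and two column vertices in $\mathsf C$, and it occupies the four blocks that they determine. Call these the *cell blocks*, and let $\mathcal Z$ be the space of matrices supported on them.

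For a wire with matrices $A,B$ from block $(u',v')$ to block $(u,v)$, add two directed paths whose internal vertices are new and have dimension $d$.

- A path in $\mathsf R$ from $u$ to $u'$ spells $\alpha$. Its last edge has weight $\sigma A/(n_pc_p)$.
- A path in $\mathsf C$ from $v'$ to $v$ spells $\beta$. Its first edge has weight $\sigma B$.

All other edges have weight $\sigma I$. One isolated vertex brings the total dimension up to $N$.

Let $G_j$ be the block adjacency matrix of the edges labelled $G_j$, and let $Y_*$ be that of the edges labelled $Y$. The degrees are bounded. We can therefore choose an absolute rational $\sigma$ such that

$$\|G_j\|\le1,\qquad \|Y_*\|\le\tfrac12,\qquad \sigma(\|Z(t)\|+1)\le\tfrac12.$$

Set $\eta_0=n_p\sigma^{-|\alpha|-|\beta|}$ and

$$q(W)=\frac{\eta_0}{\sigma}\big(p(Y_*+\sigma W,G)-p(Y_*,G)\big).$$

**Frequencies.** The map $q$ contains the wires along with many unwanted couplings. We remove the latter by making them oscillate.

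The integers $\omega_j=j+2Qj^2$, for $1\le j\le Q$, have distinct nonzero differences. Indeed, $\omega_i-\omega_j$ determines $i-j$ by reduction modulo $2Q$, and it then determines $i+j$. Take $Q=O(m)$ large enough for the following assignment.

Give each vertex $u$ two numbers $h(u)$ and $h'(u)$ from this list. For each cell, use one number for $h$ on both of its row vertices and for $h'$ on both of its column vertices. Apart from these coincidences, use no number twice. Then $h(u)=h'(v)$ exactly when $(u,v)$ is a cell block.

Let $H$ and $H'$ be the corresponding diagonal matrices, and define

$$\mathcal R_t(W)=e^{itH}We^{-itH'}.$$

This is a $2\pi$-periodic group of isometries. Its average is the projection onto $\mathcal Z$, which therefore has norm one.

Assemble the $K_\nu$ on the row vertices into a matrix $K$, and the $K'_\nu$ on the column vertices into $K'$. Assemble the $E_\nu$ into a matrix $E$ supported on $\mathsf C\times\mathsf R$. Consider

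$$\dot W=i\Omega(HW-WH')+f(W),\qquad f(W)=KW+WK'+WEW+q(W), \tag{11}$$

with $W(0)=Z(0)$. The substitution $Y=Y_*+\sigma W$ turns this into (1), with $\eta=\eta_0$,

$$F_2=E/\sigma,\qquad F_1=K+i\Omega H-Y_*F_2,\qquad F_3=K'-i\Omega H'-F_2Y_*,$$

and with $F_0$ collecting the constant terms.

**The averaged equation.** For a vector field $g$, let $\bar g$ be the average of $\mathcal R_{-t}\circ g\circ\mathcal R_t$ over a period. We have $[K,H]=[K',H']=0$ and $H'E=EH$, so

$$\bar f(W)=KW+WK'+WEW+\bar q(W).$$

Give the blocks in $\mathsf R\times\mathsf C$ grade $1$, those in $\mathsf C\times\mathsf R$ grade $-1$, and all others grade $0$. Grades add under multiplication, and $Y_*$ and the $G_j$ have grade $0$. Write $q_1=Dq(0)$. For any $W$ of grade $1$, it follows that $q(W)=q_1(W)$ and that $Dq(W)-q_1$ strictly raises the grade. Both facts survive averaging.

We claim that $\bar q_1$ implements exactly the wires on $\mathcal Z$ and annihilates every other block. The map $q_1$ is a sum of terms $W\mapsto\alpha'W\beta'$, one for each way of writing a monomial of $p$ as $\alpha'Y\beta'$. Such a term can take block $(u',v')$ to block $(u,v)$ only if a walk from $u$ to $u'$ spells $\alpha'$ and a walk from $v'$ to $v$ spells $\beta'$. At least one of these walks is nonempty. Averaging retains this contribution exactly when

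$$h(u)-h'(v)=h(u')-h'(v').$$

Suppose the common value is nonzero. Then $h(u)=h(u')$ and $h'(v)=h'(v')$. So each walk is closed or joins two vertices of the same cell. By acyclicity both walks are empty, which is a contradiction.

Suppose the common value is zero. Then both blocks are cell blocks. The two cells are distinct by acyclicity, so both walks are nonempty. They consist of whole wire paths, which gives $\alpha'=\alpha^i$ and $\beta'=\beta^j$ with $i,j\ge1$. Maximality of the length of $\alpha Y\beta$ forces $i=j=1$. Both paths then belong to the unique wire between these cells. By the choice of $\eta_0$, the contribution is $AW_{u'v'}B$. This proves the claim.

Thus $\bar f$ restricts to the network equations on $\mathcal Z$. The curve in Lemma 5 satisfies $\|\dot Z-\bar f(Z)\|=O(L^{-2})$.

**Sensitivity.** Along this curve,

$$D\bar f(Z)[\delta]=(K+ZE)\delta+\delta(K'+EZ)+\bar q_1(\delta)+\mathcal N(t)\delta,$$

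where $\mathcal N$ has norm $O(1)$ and strictly raises the grade.

First omit $\mathcal N$. The resulting evolution preserves grades. It also preserves both $\mathcal Z$ and the space of matrices whose cell blocks vanish. On $\mathcal Z$ its norm is $O(\gamma m)$, by claim 3 of Lemma 5. On the complementary space it is multiplication on the two sides by closed-loop propagators, so its norm is $O(1)$ by claim 4.

There are only three grades, so the Dyson series in $\mathcal N$ stops after two insertions. The full averaged propagator is therefore bounded by $\bar\Gamma=O(\gamma^3m^5)$.

**Returning to the exact equation.** Apply Lemma 6 of the appendix to (11), with $\Lambda=O(L)$, $\rho=O(L^{-2})$ and $\Omega=L^4$. Take $L$ to be a sufficiently large constant multiple of $\bar\Gamma^2T^2$, rounded up. The lemma shows that $W$ exists on $[0,T]$ and has sensitivity $O(\bar\Gamma)$. It also shows that $\tilde W=\mathcal R_{-\Omega t}W$ satisfies

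$$\|\tilde W(t)-Z(t)\|\le\frac1{8T}.$$

It follows that $\|Y(t)\|\le1$. Cell blocks are fixed by $\mathcal R_t$, so the block of $Y(T)$ corresponding to $x_m$ is within $\sigma/8$ of $\sigma X_m$.

The closed-loop generators of (1) are $K+i\Omega H+WE$ and $K'-i\Omega H'+EW$. Unitary changes of frame turn them into $K+\tilde WE$ and $K'+E\tilde W$. Claim 4 of Lemma 5 and Grönwall's inequality bound their propagators by an absolute constant $\kappa_0$.

All sparsities and all the norms $\|F_i\|$ are $\mathrm{poly}(m,\gamma)$. Choose an integer $\lambda=\mathrm{poly}(m,\gamma)$ that bounds $\eta_0$ and every $\|F_i\|$. Divide the right side of (1) by $\lambda$ and multiply $T$ by $\lambda$. This normalizes the coefficients and leaves $\kappa_0$, $\Gamma$ and $\eta T=\eta_0m\tau$ unchanged. ∎

### 5.4 Main results

Put $\epsilon_0=\sigma/4$. When $(X_m)_{00}\in\{0,1\}$, an $\epsilon_0$-estimate of the corresponding entry of $Y(T)$ determines this bit. When $X_0=\mathrm{diag}(z)$, each query to the instance can be answered with $O(1)$ queries to $z$.

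**Theorem 2.** *Let $p$ be any non-Riccati polynomial. For every $\ell\ge1$ and every $N\ge2^\ell\,\mathrm{poly}(\ell)$, there is a family of instances of Problem 1(b) with*

$$\kappa=\kappa_0,\qquad \epsilon=\epsilon_0,\qquad \eta T=\Theta(\ell),\qquad s,T,\Gamma\le\mathrm{poly}(\ell)$$

*on which every quantum algorithm needs $\Omega(2^{\ell/2})=\exp(\Omega(\eta T))$ queries.*

*Proof.* Apply Proposition 1 to the program in Lemma 4(a), and use the search lower bound [22]. ∎

**Theorem 3.** *Let $p$ be any non-Riccati polynomial. Problem 1(b), restricted to $\kappa=\kappa_0$, $\epsilon=\epsilon_0$ and $s,T,\Gamma\le\mathrm{polylog}\,N$, requires $N/\mathrm{polylog}\,N$ quantum queries. If $p$ has Gaussian rational coefficients and the oracles are given as Boolean circuits, the restricted problem is $\mathsf{PSPACE}$-hard.*

*Proof.* Apply Proposition 1 to the program in Lemma 4(b), with $N=2^\ell\,\mathrm{poly}(\ell)$. If every gate is XOR, the output is the parity of $2^\ell$ bits. The query bound follows from [23].

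Given a quantified formula in $\ell$ variables, let $z$ be the truth table of its quantifier-free part. Use AND for universal quantifiers and OR for existential ones. Each bit of $z$ is computable in polynomial time. All other entries in the construction are Gaussian rationals whose positions and values are computable in time $\mathrm{poly}(\ell)$. This gives a polynomial-time reduction. ∎

These instances have only $N\,\mathrm{polylog}\,N$ nonzero entries. In the worst case, a quantum algorithm therefore saves at most a polylogarithmic factor over reading the whole input.

**Corollary 1.** *Fix a non-Riccati $p$, constants $\kappa\ge\kappa_0$ and $0<\epsilon\le\epsilon_0$, and a sufficiently large constant $k$. Let $N=2^n$ and let $a(n)\ge0$. The instances of Problem 1(b) with $s,T,\Gamma\le n^k$ and $\eta T\le a(n)$ can be solved with $\mathrm{poly}(n)$ quantum queries if and only if $a(n)=O(\log n)$. In that case $\mathrm{poly}(n)$ gates also suffice.*

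*Proof.* Sufficiency is Theorem 1. Conversely, apply Theorem 2 with $\ell=\lfloor\min(c\,a(n),n/2)\rfloor$ for a small constant $c>0$. If $a(n)/\log n$ is unbounded, then no polynomial in $n$ bounds $2^{\ell/2}$. ∎

## 6 Conclusions and open questions

For bounded solutions with bounded closed-loop propagators, the four Riccati terms can act for a polynomial time at polynomial quantum cost. Allowing any other monomial makes the worst-case cost exponential in its integrated strength, and a polynomial bound on the sensitivity does not help. In this sense, the class of matrix equations considered in [1] is maximal.

Our lower bounds concern block-encoded matrices with freely chosen coefficients. They do not apply to amplitude-encoded vectors. They also do not cover terms with an imposed symmetry, such as $G^\dagger YG$ in stochastic control or the coupling terms of linear quadratic Nash games, although Theorem 1 applies whenever such an equation has the form (1). It would be useful to have a classification that respects these symmetries. Two quantitative questions also remain: whether the factor $\kappa^2$ in the exponent of Theorem 1 is optimal, and whether the dependence on $1/\epsilon$ can be made polylogarithmic.

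## Appendix: Auxiliary lemma

The following is first-order averaging [20], with constants that do not depend on the dimension and are polynomial in the time.

**Lemma 6.** *Let $\mathcal R_t=e^{t\mathcal K}$ be a $2\pi$-periodic group of linear isometries of a matrix space. Let $f$ be a polynomial vector field with average $\bar f$, and let $\Lambda,\bar\Gamma,T\ge1$. Suppose that a curve $Z$ on $[0,T]$ satisfies the following conditions.*

1. *$\|Z\|\le r$ and $\|\dot Z-\bar f(Z)\|\le\rho$.*
2. *The norms of $f$, $Df$ and $D^2f$ are at most $\Lambda$ on the ball of radius $r+1$.*
3. *The propagator of $\dot\delta=D\bar f(Z)\delta$ is bounded by $\bar\Gamma$.*

*Put $\varepsilon=\bar\Gamma T(\rho+\Lambda^2/\Omega)$, and suppose that $\Lambda\bar\Gamma T\varepsilon$ is less than a sufficiently small absolute constant. Then the solution of*

$$\dot W=\Omega\mathcal KW+f(W),\qquad W(0)=Z(0)$$

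*exists on $[0,T]$, satisfies $\|\mathcal R_{-\Omega t}W-Z\|=O(\varepsilon)$, and has sensitivity $O(\bar\Gamma)$.*

*Proof.* Put $g(\phi,X)=\mathcal R_{-\phi}f(\mathcal R_\phi X)$. Then $\tilde W=\mathcal R_{-\Omega t}W$ solves $\dot{\tilde W}=g(\Omega t,\tilde W)$. The function

$$u(\phi,X)=\int_0^\phi\big(g(\phi',X)-\bar f(X)\big)\,d\phi'$$

is periodic in $\phi$. On the ball of radius $r+1$, it and its first two derivatives in $X$ are $O(\Lambda)$.

Let $\Delta=\tilde W-\Omega^{-1}u(\Omega t,\tilde W)-Z$, so that $\Delta(0)=0$. While $\tilde W$ stays in the ball,

$$\begin{aligned}
\dot\Delta&=\bar f(\tilde W)-\Omega^{-1}Du[g]-\dot Z\\
&=D\bar f(Z)\Delta+O\big(\Lambda\|\Delta\|^2+\rho+\Lambda^2/\Omega\big).
\end{aligned}$$

Duhamel's formula gives

$$\sup\|\Delta\|\le O(\varepsilon)+O(\Lambda\bar\Gamma T)\sup\|\Delta\|^2$$

on every such initial time interval. By continuity and the smallness assumption, $\|\Delta\|=O(\varepsilon)$. Since $\Lambda/\Omega\le\varepsilon$, we also have $\|\tilde W-Z\|=O(\varepsilon)<1$. So the solution stays in the ball and exists up to time $T$.

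Now let $\dot\delta=Dg(\Omega t,\tilde W)\delta$, and set $\tilde\delta=\delta-\Omega^{-1}Du(\Omega t,\tilde W)\delta$. The norms of $\delta$ and $\tilde\delta$ agree to within a factor of two. Differentiating gives

$$\dot{\tilde\delta}=D\bar f(\tilde W)\delta+O\big((\Lambda^2/\Omega)\|\delta\|\big)=D\bar f(Z)\tilde\delta+O\big(\Lambda\varepsilon\|\tilde\delta\|\big).$$

Grönwall's inequality bounds the propagator by $O(\bar\Gamma)\exp(O(\Lambda\bar\Gamma T\varepsilon))=O(\bar\Gamma)$. The change of frame is an isometry, so the same bound holds for $W$. ∎
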